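\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\med}{\hat\Pi_{n,g}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\Var}{Var}

\title{Convergence of the Median Posterior in Gaussian Process Regression
via Square Roots of Marginal Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process models for environmental mixtures can be fitted to large
cohorts by splitting the sample and taking the geometric median of the subset
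posteriors. \citet{Sonabend2024} state a convergence rate for this procedure
under a squared exponential prior with an inverse Gamma bandwidth. Their proof
rests on the general theory of posterior contraction. We give a direct proof
that uses no tests, sieves, covering numbers or small ball probabilities. Its
ingredients are a finite-dimensional Gaussian integral, a trace inequality for
the kernel matrix and a Fourier truncation. The argument allows any
distribution of the bounded exposures, and it improves the logarithmic factor
in each case of the theorem. For an $\alpha$-H\"older surface in $q$ exposures
and subsets of size $m$, the rate is $(\log m/m)^{\alpha/(2\alpha+q)}$. We also
cover unknown confounder effects, error variance and kernel amplitude.
\end{abstract}

\section{Introduction}

Studies of air pollution often relate one health outcome to several exposures
at once. Bayesian kernel machine regression \citep{Bobb2015} does so with a
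Gaussian process prior on the exposure-response surface, at a cost that is
cubic in the sample size. To analyze a large birth registry,
\citet{Sonabend2024} fit this model on disjoint subsets and combine the
posteriors through their geometric median. Their Theorem~1 gives the rate at
which the median approaches the true surface.

The proof of that theorem joins two substantial results. The first, due to
\citet{vdVvZ2009}, supplies a prior mass bound and a sieve of controlled
entropy. It depends on the entropy of classes of analytic functions, on the
link between entropy and small ball probabilities
\citep{KuelbsLi1993,LiLinde1999}, and on Gaussian isoperimetry. The second, due
to \citet{Minsker2017}, turns these bounds into a rate through the tests of
\citet{GGV2000} and a concentration theorem for medians.

Several approaches avoid parts of this theory. Raising the likelihood to a
power below one removes the need for tests and sieves
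\citep{WalkerHjort2001,Zhang2006,BPY2019}; see \citet{Flynn2025} and
\citet{Roy2026} for Gaussian process priors. However, it changes the posterior.
Conjugacy gives direct access to the ordinary posterior. \citet{Sniekers2015}
use it for a random amplitude under fixed design, \citet{Hadji2021} for a
sequence model that imitates the squared exponential kernel, and
\citet{Rosa2025} for a fixed Sobolev-type kernel under random design. These
analyses rely on knowing how the eigenvalues decay, which here depends on both
a random bandwidth and an unrestricted design.

We combine the two ideas. At a fixed bandwidth, conjugacy reduces the problem
to comparing two traces of the smoothing matrix $H$. The posterior overfits by
an amount of order $\tr H$, whereas the marginal likelihood imposes a penalty
of order at least $\tr H^2$. Translating the Gaussian spectral density shows,
for every design, that the second trace controls the first, up to a term that
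the Gamma prior absorbs. Jensen's inequality then averages over the bandwidth,
and the triangle inequality handles the median.

\section{Method}

\subsection{Semi-parametric Regression}

The data are $n$ independent copies of $(Y,X,Z)$, with confounders $X\in\R^p$,
exposures $Z\in\R^q$ and
\[
Y=X^\top\beta^0+h_0(Z)+\sigma_0\xi ,
\]
where $\xi$ is standard normal and independent of $(X,Z)$. Let $\mu$ be the
product of Lebesgue measure and the law of $(X,Z)$. Write $p_h$ for the
$\mu$-density of one observation when $h_0$ is replaced by $h$. The Hellinger
distance $\psi$ satisfies
\[
\psi^2(h,h_0)=1-\int\sqrt{p_hp_{h_0}}\,d\mu
=1-\E\exp\bigl[-\{h(Z)-h_0(Z)\}^2/(8\sigma_0^2)\bigr].
\]

\subsection{Prior Specification}

Given an inverse bandwidth $a$, the function $h$ is a centered Gaussian process
with covariance $\sigma^2\lambda\exp(-a^2|z-z'|^2)$, and $a^q$ has a Gamma
distribution. We consider two treatments of the other parameters.
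\begin{itemize}
\item[(G)] \emph{Gaussian process component.} The values $\beta=\beta^0$ and
$\sigma=\sigma_0$ are known, and $\lambda>0$ is fixed.
\item[(S)] \emph{Semi-parametric prior.} Independently of one another and of
$a$, the vector $\beta$ has a flat prior, $\lambda$ has a Gamma prior, and
either $\sigma^2$ or $\sigma^{-2}$ has a Gamma prior.
\end{itemize}
The proof of \citet{Sonabend2024} addresses (G), while (S) is their full model
without variable selection. We prove the theorem under both.

\subsection{Inference on Posteriors via Sub-sampling}

Split the sample, independently of the data, into $K$ subsets whose sizes
differ by at most one. Let $\Pi_k$ be the posterior of $h$ given the $k$th
subset. (The sketching matrices of \citet{Sonabend2024} multiply a subset's
responses, means and error standard deviation by $\sqrt K$, which leaves
$\Pi_k$ unchanged.) If the flat prior in (S) yields an improper posterior, let
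$\Pi_k$ be any probability measure. The median posterior is
\[
\med\in\operatorname*{argmin}_{\Pi}\sum_{k=1}^K\|\Pi-\Pi_k\|_\F ,
\]
where $\Pi$ ranges over probability measures and $\|\cdot\|_\F$ is the
distance induced by the kernel $\kappa(h,h')=\int p_hp_{h'}\,d\mu$. That is,
$\|\Pi-\Pi'\|_\F=\|\int p_h\,d(\Pi-\Pi')(h)\|_{L^2(\mu)}$. The densities are
uniformly bounded, so $|p_h-p_{h_0}|\le C|\sqrt{p_h}-\sqrt{p_{h_0}}|$ and
\begin{equation}\label{eq:dom}
\|\Pi-\delta_{h_0}\|_\F\le C\int\psi(h,h_0)\,d\Pi(h),
\end{equation}
with $\delta_{h_0}$ the point mass at $h_0$. We use only \eqref{eq:dom} and the
triangle inequality. Our results therefore hold equally for the Hellinger
kernel $\int\sqrt{p_hp_{h'}}\,d\mu$ of \citet{Minsker2017}, and for the
Wasserstein distance of order one based on $\psi$.

\section{Theoretical Results}

We assume that $X$ is bounded and that the exposures have been scaled so that
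$Z\in[0,1]^q$. Under (S) we also assume that $\E\Var(X\mid Z)$ is positive
definite. This is the usual identifiability condition, which prevents a linear
function of $X$ from being absorbed into $h_0$.

For $\alpha>0$, let $\underline\alpha$ be the largest integer strictly below
$\alpha$. The space $C^\alpha[0,1]^q$ consists of the functions with bounded
derivatives up to order $\underline\alpha$ whose derivatives of that order are
H\"older continuous with exponent $\alpha-\underline\alpha$. For $\gamma,r>0$,
the space $\mathcal A^{\gamma,r}(\R^q)$ consists of the functions
$h(z)=\int e^{i\omega\cdot z}\hat h(\omega)\,d\omega$ with
$\int e^{\gamma|\omega|^r}|\hat h(\omega)|^2d\omega<\infty$. For $m\ge3$ put
\[
\epsilon_m=
\begin{cases}
(\log m/m)^{\alpha/(2\alpha+q)} & \text{if } h_0\in C^\alpha[0,1]^q,\\[2pt]
m^{-1/2}(\log m)^{\{1+q/\min(r,1)\}/2} & \text{if } h_0\in\mathcal A^{\gamma,r}(\R^q).
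\end{cases}
\]

\begin{theorem}\label{thm}
Under either prior there is a constant $C$ such that, whenever $n/K\ge3$,
\begin{equation}\label{eq:risk}
\E\|\med-\delta_{h_0}\|_\F\le C\epsilon_{n/K}.
\end{equation}
Consequently, for any $\delta\in(0,1)$, any $C_1>0$ and any number of splits
$K\le C_1\log(1/\delta)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|\med-\delta_{h_0}\|_\F\le
\begin{cases}
C_2(n/\delta)^{-\frac{\alpha}{2\alpha+q}}\{\log(n/\delta)\}^{\frac{4\alpha+q}{4\alpha+2q}}
 & \text{if } h_0\in C^\alpha[0,1]^q,\\[2pt]
C_3(n/\delta)^{-\frac12}\{\log(n/\delta)\}^{q+1+\frac{q}{2r}}
 & \text{if } h_0\in\mathcal A^{\gamma,r}(\R^q),\ r<2,\\[2pt]
C_3(n/\delta)^{-\frac12}\{\log(n/\delta)\}^{q+1}
 & \text{if } h_0\in\mathcal A^{\gamma,r}(\R^q),\ r\ge2.
\end{cases}
\end{equation}
The constants $C_2,C_3$ do not depend on $n$ or $K$, and both may be taken
equal to one once $n$ exceeds a threshold $n_0$.
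\end{theorem}

Inequality \eqref{eq:main} is Theorem~1 of \citet{Sonabend2024}. Its constants,
or else the threshold $n_0$, depend on $\delta$. This cannot be avoided: at
fixed $n$ and $K=1$ the displayed rates vanish as $\delta\to0$, while the left
side does not involve $\delta$.

The logarithmic exponent in the H\"older case needs comment. It is the one
printed in Theorems~2.1 and~2.2 of \citet{vdVvZ2009}. Their Theorem~3.1, on
which those statements and the proof of \citet{Sonabend2024} rest, gives for a
Gamma prior the larger exponent
\[
\frac{(q+1)\alpha}{2\alpha+q}+\frac{q+1}{2}=(q+1)\,\frac{4\alpha+q}{4\alpha+2q}.
\]
Bound \eqref{eq:risk} delivers the printed exponent with a factor
$(\log n)^{1/2}$ to spare.

Section~\ref{sec:proof} of the supplementary materials contains the whole proof
under (G). Beyond elementary inequalities and basic Fourier analysis, it uses
only Whitney's extension theorem: each member of $C^\alpha[0,1]^q$ is the
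restriction of a compactly supported member of $C^\alpha(\R^q)$
\citep[Chapter~VI]{Stein1970}. Section~\ref{sec:semi} adds the parameters
in~(S).

\section{Discussion}

The likelihood ratio $\ell(h)$ of $m$ observations satisfies
$\E\{\ell(h)^{1/2}e^{m\psi^2(h,h_0)}\}\le1$ for each single function $h$. The
center of our proof, Lemma~\ref{lem:fixed}, shows that a whole Gaussian prior
obeys an inequality of the same form, with the marginal likelihood in place of
$\ell(h)$ and the posterior risk in place of $\psi^2$. What remains is a
problem about one real parameter, the bandwidth. This is why no function space
has to be covered.

Several devices come from earlier work. The inequality for a single $h$ is the
one used by \citet{WalkerHjort2001} and \citet{Zhang2006}. Our treatment of the
bandwidth is a continuous version of the square root summability argument of
\citet{Walker2004} and \citet{WLP2007}. Bounding the log marginal likelihood by
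a log determinant and a reproducing kernel norm follows \citet{Seeger2008}. The
low rank bound on the determinant is of the kind found in \citet{Avron2017} and
\citet{Vakili2021}. The Fourier truncation is that of \citet{vdVvZ2009}. We cut
at frequency $a\sqrt{\log m}$, as do \citet{CKP2014}, who reach the H\"older
rate $\epsilon_m$ for heat kernel priors with a specially calibrated
hyperprior. We have not seen Lemma~\ref{lem:trace}(ii) or
Lemma~\ref{lem:fixed} elsewhere.

Like the original theorem, Theorem~\ref{thm} concerns the exact median and does
not cover Monte Carlo error or variable selection. We do not claim that its
logarithmic factors are optimal.

\newpage
\appendix
\begin{center}{\Large Supplementary Materials}\end{center}

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

This section treats (G). Replacing $Y$ by $(Y-X^\top\beta^0)/\sigma_0$, we may
assume that $\beta^0=0$ and $\sigma_0=1$. Consider one subset, of size $m\ge3$,
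and put $L=\log m$. Its response vector is $y=f+\xi$, where
$f=(h_0(Z_j))_{j\le m}$ and $\xi\sim N(0,I)$. We write $\E_\xi$ for expectation
given the design, and $C$ for constants that depend only on the true
distribution and the prior. Define
\[
\Sigma=\bigl(\lambda e^{-a^2|Z_j-Z_l|^2}\bigr)_{j,l\le m},\qquad
Q=(I+\Sigma)^{-1},\qquad H=I-Q,
\]
\[
J=\log\det(I+\Sigma),\qquad D=(a+L)^q+\lambda .
\]
With $e_\omega=(e^{i\omega\cdot Z_j})_{j\le m}$ and $s_a$ the density of
$N(0,2a^2I_q)$, we have
\begin{equation}\label{eq:spec}
\Sigma=\lambda\int e_\omega e_\omega^*\,s_a(\omega)\,d\omega .
\end{equation}

\begin{lemma}\label{lem:trace}
There is a constant $C_0$, depending only on $q$, such that for every design
and all $a,\lambda>0$,
\begin{itemize}
\item[(i)] $J\le C_0(a\sqrt L+L)^q\log(1+\lambda m)+C_0\lambda$;
\item[(ii)] $\tr H\le4q\tr H^2+C_0D$.
\end{itemize}
\end{lemma}

\begin{proof}
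Let $\Sigma_T$ be the part of \eqref{eq:spec} with $|\omega|_\infty\le T$, and
let $k=\lceil e^2qT+L\rceil$. For such $\omega$, the Taylor polynomial of
$e^{i\omega\cdot z}$ of degree $k-1$ has error at most
$(qT)^k/k!\le e^{-k}\le1/m$ on $[0,1]^q$. Thus $e_\omega$ is within distance
one of the space $V\subset\mathbb C^m$ of polynomials of degree below $k$
evaluated at the design, and $\dim V\le k^q$. If $P$ is the orthogonal
projection onto $V^\perp$, this and the Gaussian tail bound give
\[
\tr(P\Sigma_T)\le\lambda,\qquad
\tr(P\Sigma)\le\lambda+2q\lambda m\,e^{-T^2/(4a^2)}.
\]
Let $\phi$ be concave and increasing, with $0\le\phi(x)\le x$. For
$0\preceq A\preceq\Sigma$, Jensen's inequality in an orthonormal basis adapted
to $V$ yields
\begin{equation}\label{eq:lowrank}
\tr\phi(A)\le\sum_j\phi(A_{jj})\le k^q\phi(\lambda m)+\tr(PA).
\end{equation}
Taking $A=\Sigma$, $\phi(x)=\log(1+x)$ and $T=2a\sqrt L$ proves (i).

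For (ii), take $T=a\{1/2+2\log(4q)\}$, and let $v$ range over the $2q$ vectors
of length $a$ along the coordinate axes. If $|\omega|_\infty>T$, one of them
satisfies
\[
\frac{s_a(\omega)}{s_a(\omega-v)}
=\exp\Bigl(\frac14-\frac{|\omega|_\infty}{2a}\Bigr)\le\frac1{4q}.
\]
Translating $s_a$ by $v$ in \eqref{eq:spec} conjugates $\Sigma$ by the unitary
matrix $U_v=\operatorname{diag}(e_v)$. Hence
\[
\Sigma\preceq\Sigma_T+\frac1{4q}\sum_vU_v\Sigma U_v^* .
\]
The function $\df(A)=\tr\{A(I+A)^{-1}\}$ is unitarily invariant. It is monotone
and subadditive on positive semidefinite matrices, because
$(I+A+A')^{-1}\preceq(I+A)^{-1}$. So
$\tr H\le\df(\Sigma_T)+2q\df\{\Sigma/(4q)\}$, and $\df(\Sigma_T)\le k^q+\lambda$
by \eqref{eq:lowrank}. If $x$ is an eigenvalue of $\Sigma$ and $u=x/(1+x)$,
then
\[
\frac{x}{4q+x}=u\,\frac{1+x}{4q+x}\le\frac{u}{4q}+u^2 .
\]
Therefore $\tr H\le k^q+\lambda+\frac12\tr H+2q\tr H^2$, which gives (ii).
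\end{proof}

With $\bh=(h(Z_j))_{j\le m}$, the likelihood ratio is
$\ell(h)=\exp\{(|\xi|^2-|y-\bh|^2)/2\}$. Let $G_a$ be the prior of $h$ given
$a$. The marginal likelihood ratio and the posterior risk at bandwidth $a$ are
\[
M_a=\int\ell\,dG_a,\qquad
\Delta_a=\frac1{M_a}\int\psi^2(h,h_0)\,\ell(h)\,dG_a(h).
\]
For $W\succeq0$ put $F(W)=\exp\{(|\xi|^2-y^\top Wy)/4\}$. By conjugacy,
$M_a=e^{-J/2}F(Q)^2$, and the posterior mean of $y-\bh$ given $a$ is $Qy$.
Completing the square gives
\begin{equation}\label{eq:gauss}
\E_\xi F(W)=\det\Bigl(\frac{I+W}2\Bigr)^{-1/2}
\exp\Bigl\{-\frac14f^\top W(I+W)^{-1}f\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:fixed}
For all $a>0$ and $0<c\le1/(32q+2)$,
\[
\E\bigl(M_a^{1/2}e^{cm\Delta_a}\bigr)\le e^{cC_0D}.
\]
\end{lemma}

\begin{proof}
Let $\Psi=\int\ell^{1/2}e^{m\psi^2}dG_a$. Since $\E\ell^{1/2}=(1-\psi^2)^m$, we
have $\E\Psi\le1$. The ratio $\Psi/M_a$ is the posterior mean, given $a$, of
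$\exp\{m\psi^2+(|y-\bh|^2-|\xi|^2)/4\}$. Jensen's inequality therefore gives
\begin{equation}\label{eq:jensen}
M_ae^{m\Delta_a}\le\Psi F(Q^2).
\end{equation}
Let $u_j\in[0,1)$ be the eigenvalues of $H$. Dropping the exponential factor in
\eqref{eq:gauss},
\begin{align*}
\E_\xi F(Q^2)&\le\prod_j\bigl(1-u_j+u_j^2/2\bigr)^{-1/2}\le e^{\tr H/2},\\
\E_\xi M_a^{1/2}&\le\prod_j\Bigl\{1-\frac{u_j^2}{(2-u_j)^2}\Bigr\}^{1/4}
\le e^{-\tr H^2/16}.
\end{align*}
By \eqref{eq:jensen},
$M_a^{1/2}e^{cm\Delta_a}\le(M_a^{1/2})^{1-2c}\,\Psi^cF(Q^2)^c$. H\"older's
inequality and Lemma~\ref{lem:trace}(ii) now give
\[
\E_\xi\bigl(M_a^{1/2}e^{cm\Delta_a}\bigr)
\le(\E_\xi\Psi)^c\exp\Bigl(\frac c2\tr H-\frac{1-2c}{16}\tr H^2\Bigr)
\le(\E_\xi\Psi)^ce^{cC_0D},
\]
because $2qc\le(1-2c)/16$. Finally, $\E\{(\E_\xi\Psi)^c\}\le(\E\Psi)^c\le1$.
\end{proof}

The smoothness of $h_0$ enters only through the next lemma.

\begin{lemma}\label{lem:approx}
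There is an interval $\mathcal I_m$ of values of $a$, with prior probability at
least $e^{-Cm\epsilon_m^2}$, on which $J+f^\top Qf\le Cm\epsilon_m^2$ for every
design. The bound is uniform for $\lambda$ in a compact subset of $(0,\infty)$.
\end{lemma}

\begin{proof}
Fix a smooth even function $\chi:\R^q\to[0,1]$ that equals one for
$|\omega|\le1$ and zero for $|\omega|\ge2$. Define $g$ by
$\hat g(\omega)=\chi(\omega/T)\hat h_0(\omega)$. In each case we choose $T$,
together with a concave function $w$ such that $w(0)=0$ and
$\int|\hat h_0|^2e^{w(|\omega|^2)}d\omega<\infty$.

If $h_0\in C^\alpha[0,1]^q$, extend it to $\R^q$ with compact support and take
$T=(m/L)^{1/(2\alpha+q)}$. Then $g$ is the convolution of $h_0$ with a Schwartz
kernel at scale $1/T$ that has integral one and vanishing higher moments.
Taylor's formula gives $\|h_0-g\|_\infty\le CT^{-\alpha}$. Take
$w(x)=\nu\log(1+x)$ with $\nu=\min(\alpha,1)/2$. This is admissible because, by
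Plancherel's identity,
\[
\int|\omega|^{2\nu}|\hat h_0|^2d\omega
=C\iint\frac{|h_0(z+v)-h_0(z)|^2}{|v|^{q+2\nu}}\,dz\,dv
\le C\int\frac{\min(1,|v|^{4\nu})}{|v|^{q+2\nu}}\,dv<\infty .
\]

If $h_0\in\mathcal A^{\gamma,r}(\R^q)$, we may assume $r\le2$, since these
spaces decrease in $r$. Take $T=(2L/\gamma)^{1/r}$ and $w(x)=\gamma x^{r/2}$.
By the Cauchy--Schwarz inequality,
$\|h_0-g\|_\infty^2\le C\int_{|\omega|>T}e^{-\gamma|\omega|^r}d\omega\le C/m$.

In both cases there is a constant $c_0>0$ with
\[
T^2\ge c_0L,\qquad w(4T^2)\ge c_0L,\qquad
m\|h_0-g\|_\infty^2+L(T+L)^q\le Cm\epsilon_m^2 .
\]
Put $a_m=T/\sqrt{c_0L}\ge1$ and $\mathcal I_m=[a_m,2a_m]$. The Gamma prior
gives this interval probability at least $e^{-Ca_m^q}\ge e^{-CT^q}$. Let
$a\in\mathcal I_m$. Then $J\le CL(T+L)^q$ by Lemma~\ref{lem:trace}(i), and
concavity gives $x/(4a^2)\le w(x)$ for $0\le x\le4T^2$.

The vector of values of $g$ at the design is
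$\bg=\int e_\omega\hat g(\omega)\,d\omega$. By \eqref{eq:spec} and the
Cauchy--Schwarz inequality,
$(\bg^\top Q\bg)^2\le\bg^\top Q\Sigma Q\bg\int|\hat g|^2/(\lambda s_a)$. As
$Q\Sigma Q\preceq Q$, it follows that
\[
\bg^\top Q\bg\le\int\frac{|\hat g|^2}{\lambda s_a}
\le Ca^q\int_{|\omega|\le2T}|\hat h_0|^2e^{|\omega|^2/(4a^2)}d\omega\le CT^q .
\]
To finish, use $f^\top Qf\le2\bg^\top Q\bg+2m\|h_0-g\|_\infty^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm} under (G)]
\emph{One subset.} The prior density of $t=\log a$ is
$\pi(t)\propto\exp(qb_1t-b_2e^{qt})$, where $b_1$ and $b_2$ are the Gamma shape
and rate. Its posterior density is $\pi_m=M_a\pi/M$, with $M=\int M_a\pi\,dt$.
We have
\[
\E_\xi(-2\log M_a)=J-\tr H+f^\top Qf .
\]
Restricting the integral $M$ to $a\in\mathcal I_m$, and applying Jensen's
inequality and Lemma~\ref{lem:approx}, we obtain
\begin{equation}\label{eq:evidence}
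\E_\xi(-\log M)\le Cm\epsilon_m^2 .
\end{equation}

Next we bound $\pi_m$. The entries of $\dot\Sigma=\partial\Sigma/\partial t$
have the form $-2\lambda xe^{-x}$ with $x\ge0$, so its operator norm is at most
$\lambda m$. Hence
\[
(\log\pi_m)'=(\log\pi)'+\tfrac12\bigl\{y^\top Q\dot\Sigma Qy-\tr(Q\dot\Sigma)\bigr\}
\le B:=qb_1+\lambda m(|y|^2+m).
\]
Since $M_a\le e^{|\xi|^2/2}$, the density $\pi_m$ vanishes at $-\infty$.
Integrating $\pi_m'\le B\pi_m$ thus gives $\pi_m\le B$, and so
$\pi_m\le(BM_a\pi/M)^{1/2}$. By Jensen's inequality,
\[
cm\int\Delta_a\pi_m\,dt\le\log\int e^{cm\Delta_a}\pi_m\,dt
\le\frac12\log\frac BM+\log\int M_a^{1/2}e^{cm\Delta_a}\pi^{1/2}dt .
\]
Fix $c$ as in Lemma~\ref{lem:fixed}, so small that $2^qcC_0<b_2/2$. Because
$D\le2^q(e^{qt}+L^q)+\lambda$, the last term has expectation at most
$\log\int e^{cC_0D}\pi^{1/2}dt\le CL^q$. Also $\E\log B\le CL$, and
$L^q\le Cm\epsilon_m^2$. Together with \eqref{eq:evidence}, this shows that
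$\E\int\Delta_a\pi_m\,dt\le C\epsilon_m^2$. Hence the posterior $\Pi_k$ of a
subset of size $m$ satisfies
\begin{equation}\label{eq:subset}
\E\int\psi(h,h_0)\,d\Pi_k(h)\le C\epsilon_m .
\end{equation}

\emph{The median.} Put $d=\|\med-\delta_{h_0}\|_\F$ and
$d_k=\|\Pi_k-\delta_{h_0}\|_\F$. Since $\delta_{h_0}$ competes in the
minimization that defines $\med$,
\[
Kd\le\sum_k\|\med-\Pi_k\|_\F+\sum_kd_k\le2\sum_kd_k .
\]
Now \eqref{eq:dom} and \eqref{eq:subset} give \eqref{eq:risk}.

By Markov's inequality, $d\le C\epsilon_{n/K}/\delta$ with probability at least
$1-\delta$. Fix $\delta$ and $C_1$. Uniformly in $K\le C_1\log(1/\delta)$, the
ratio of this bound to the corresponding rate in \eqref{eq:main} is
$O\{(\log n)^{-1/2}\}$. So \eqref{eq:main} holds with $C_2=C_3=1$ for
$n\ge n_0$. As $d$ is bounded by \eqref{eq:dom}, larger constants cover the
finitely many remaining $n$.
\end{proof}

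\begin{remark}
The usual confidence amplification for medians \citep{Minsker2015} is not
needed above, but it remains available. Let $x=256\max_k\E d_k$. By Markov's
inequality and independence, the probability that at least $K/4$ of the $d_k$
exceed $x$ is at most $2^K256^{-K/4}=2^{-K}$. Outside this event, $d>2x$ implies
\[
0\ge\sum_k\bigl(\|\med-\Pi_k\|_\F-d_k\bigr)\ge\tfrac34K(d-2x)-\tfrac14Kd,
\]
so that $d\le3x$. Thus $d\le C\epsilon_{n/K}$ with probability at least
$1-2^{-K}$, for a constant free of $n$ and $K$.
\end{remark}

\section{Details on the Semi-parametric Prior}\label{sec:semi}

Under (S) it suffices to prove \eqref{eq:subset} for large $m$, because
$\psi\le1$ and the argument for the median is unchanged. We keep the
normalization $\beta^0=0$, $\sigma_0=1$, which preserves the form of the prior,
and repeat the proof with
\[
\vartheta=(\log a,\log\lambda,\log\sigma,\beta)\in\R^{p+3}
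\]
in place of $t$. Let $\bX$ be the $m\times p$ matrix of confounders, and put
$f_\beta=f-\bX\beta$. Let $\bar\psi$ be the Hellinger distance between the laws
of one observation under $(\beta,\sigma,h)$ and under $(0,1,h_0)$. Define
$M_\vartheta$, $\Delta_\vartheta$, $\Psi$, $\pi$, $M$ and $\pi_m$ as before,
using $\bar\psi$ and the likelihood ratio of these two laws. In $F$, replace
$y$ by $y-\bX\beta$. Then \eqref{eq:gauss} holds with $f_\beta$ in place of
$f$. Conjugacy and the argument for \eqref{eq:jensen} give
\begin{equation}\label{eq:semi}
M_\vartheta=\sigma^{-m}e^{-J/2}F(Q/\sigma^2)^2,\qquad
M_\vartheta e^{m\Delta_\vartheta}\le\Psi\,\sigma^{-m/2}F(Q^2/\sigma^2).
\end{equation}

Since $\E XX^\top$ is positive definite, Chebyshev's inequality shows that the
event $\mathcal E=\{\bX^\top\bX\succeq I_p\}$ has probability at least $1-C/m$.
On $\mathcal E$ the posterior is almost surely proper. Indeed,
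$Q\succeq I/(1+\lambda m)$ and $y$ lies outside the column space of $\bX$, so
$\sup_{a,\sigma}\int M_\vartheta\,d\beta$ grows at most polynomially in
$\lambda$.

\subsection{Fixed hyperparameters}

Put $R=-\log\E_\xi M_\vartheta^{1/2}$ and
$S=\log\E_\xi\{\sigma^{-m/2}F(Q^2/\sigma^2)\}$. By \eqref{eq:gauss} and the
convexity of $\log\cosh$,
\begin{align}
R&=\frac12\sum_j\log\cosh\Bigl(\log\sigma+\frac12\log\frac1{1-u_j}\Bigr)
+\frac14f_\beta^\top(I+\sigma^2Q^{-1})^{-1}f_\beta\notag\\
&\ge\frac m2\log\cosh\Bigl(\log\sigma+\frac J{2m}\Bigr)
+\frac{|f_\beta|^2}{4+4\sigma^2(1+\lambda m)},\label{eq:R}\\
S&\le\frac12\sum_j\log\frac{2\sigma}{\sigma^2+(1-u_j)^2}
\le\frac12\sum_j\log\min\Bigl(\frac1{1-u_j},\frac2\sigma\Bigr).\notag
\end{align}
Call $\vartheta$ \emph{regular} if $D\le m/L^{q+1}$. We claim that
$S\le C(R+D)$ for regular $\vartheta$. Let $\eta=1/(32q)$.

Suppose that $\log\sigma\ge-\eta$. Then $2/\sigma\le3$, so $S\le\frac32\tr H$.
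Each $u_j>4\eta$ contributes at least $\frac12\log\cosh\eta$ to $R$, whence
$\tr H^2\le4\eta\tr H+CR$. Lemma~\ref{lem:trace}(ii) then gives
$\tr H\le C(R+D)$.

Suppose instead that $\log\sigma<-\eta$. Regularity and
Lemma~\ref{lem:trace}(i) give $J\le CL^{1+q/2}D\le\eta m$ for large $m$. By
\eqref{eq:R}, $R\ge\frac m2\log\cosh(\eta/2)$, and so $S\le J/2\le CR$. This
proves the claim.

Let $\Delta'_\vartheta$ equal $\Delta_\vartheta$ for regular $\vartheta$ and
zero otherwise. For regular $\vartheta$, H\"older's inequality and
\eqref{eq:semi} bound $\E_\xi(M_\vartheta^{1/2}e^{cm\Delta'_\vartheta})$ by
$(\E_\xi\Psi)^ce^{cS-(1-2c)R}$. For other $\vartheta$ this expectation equals
$e^{-R}$. As $R\ge0$ depends on the data only through the design, it follows
that for all $\vartheta$ and all small $c>0$,
\begin{equation}\label{eq:fixedsemi}
\E\bigl(M_\vartheta^{1/2}e^{cm\Delta'_\vartheta+R/2}\bigr)\le e^{cCD},
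\end{equation}
with $C$ independent of $c$.

\subsection{Averaging over the hyperparameters}

We work on $\mathcal E$. Put $B_1=m(1+|y|)D$ and
$B_2=(\sigma+\sigma^{-1})(1+|\beta|)$. The derivatives of $\Sigma$ in $\log a$
and $\log\lambda$ have norm at most $\lambda m$. Differentiating the formula
for $M_\vartheta$ in \eqref{eq:semi} therefore shows that
$|\nabla\log\pi_m|\le(B_1B_2)^C$ throughout the unit ball around $\vartheta$.
So $\pi_m\ge\pi_m(\vartheta)/e$ on a ball of radius $(B_1B_2)^{-C}$. Since
$\pi_m$ integrates to one, $\pi_m(\vartheta)\le(B_1B_2)^C$ for a larger $C$.

By \eqref{eq:R} and the inequalities $\log\cosh x\ge|x|-\log2$ and
$|\beta|\le|\bX\beta|\le|f|+|f_\beta|$,
\[
|\log\sigma|\le2R/m+\log(2+2\lambda m),\qquad
|\beta|\le C\sqrt m+2\sqrt R\,\bigl(1+\sigma\sqrt{1+\lambda m}\bigr).
\]
Thus $\log B_2\le C\log B_1+CR/m+\log(1+R)$. For large $m$, any fixed power of
$B_2$ is then at most $B_1^Ce^R$, and consequently
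\[
\pi_m(\vartheta)\le B_1^Ce^R(1+|\beta|)^{-2p-2}.
\]
Apply this bound to the first factor in
$\pi_m=\pi_m^{1/2}(M_\vartheta\pi/M)^{1/2}$. Jensen's inequality gives
\begin{align*}
c\int(m\Delta'_\vartheta+D)\pi_m\,d\vartheta
&\le C\log\{m(1+|y|)\}-\frac12\log M\\
&\quad+\log\int M_\vartheta^{1/2}e^{cm\Delta'_\vartheta+R/2}\,
\frac{D^Ce^{cD}\pi^{1/2}}{(1+|\beta|)^{p+1}}\,d\vartheta .
\end{align*}

Take expectations given $\mathcal E$, which has probability at least $1/2$. The
first term contributes at most $CL$. For small fixed $c$, the last contributes
at most $CL^q$. This follows from \eqref{eq:fixedsemi}, the Gamma tails of
$a^q$ and $\lambda$, and the integrability of $\pi^{1/2}$ in $\log\sigma$. For
the middle term, restrict $M$ to
\[
a\in\mathcal I_m,\qquad1\le\lambda\le2,\qquad1\le\sigma\le1+1/m,\qquad|\beta|\le1/m .
\]
This set has prior mass at least $e^{-Cm\epsilon_m^2}$. On it,
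Lemma~\ref{lem:approx} gives
\[
\E_\xi(-2\log M_\vartheta)\le2+J+2f^\top Qf+2|\bX\beta|^2\le Cm\epsilon_m^2 ,
\]
so \eqref{eq:evidence} still holds. Altogether,
$\int(m\Delta'_\vartheta+D)\pi_m\,d\vartheta$ has conditional expectation at
most $Cm\epsilon_m^2$.

When $\vartheta$ is not regular, $\bar\psi\le1\le L^{q+1}D/m$. Splitting into
regular $\vartheta$, other $\vartheta$ and the complement of $\mathcal E$, we
find that the posterior mean of $\bar\psi$ has expectation at most
\begin{equation}\label{eq:joint}
C\epsilon_m+CL^{q+1}\epsilon_m^2+C/m\le C\epsilon_m .
\end{equation}

\subsection{Separating the exposure effect from the confounders}

It remains to show that $\psi(h,h_0)\le C\bar\psi$. For a random variable $U$,
let $N(U)=\{\E\min(1,U^2)\}^{1/2}$; this functional satisfies the triangle
inequality. Put $U=X^\top\beta+h(Z)-h_0(Z)$. The affinity between two normal
laws gives
\[
\bar\psi^2=1-(\cosh\log\sigma)^{-1/2}\,\E\exp\{-U^2/(4+4\sigma^2)\}.
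\]
Treating $\sigma\le2$ and $\sigma>2$ separately, we get $N(U)\le C\bar\psi$.

Let $X'$ be a conditionally independent copy of $X$ given $Z$. Then
$N\{(X-X')^\top\beta\}\le2N(U)$. Because $X$ is bounded and $\E\Var(X\mid Z)$
is positive definite,
\[
N(X^\top\beta)\le C\min(1,|\beta|)\le CN\{(X-X')^\top\beta\}.
\]
The second inequality follows for $|\beta|\le1$ from
$\E\{(X-X')^\top\beta\}^2=2\beta^\top\E\Var(X\mid Z)\beta$, and for
$|\beta|>1$ by monotonicity along rays. Hence
\[
\psi(h,h_0)\le N\{h(Z)-h_0(Z)\}\le N(U)+N(X^\top\beta)\le C\bar\psi .
\]
With \eqref{eq:joint}, this proves \eqref{eq:subset}, and so
Theorem~\ref{thm}, under (S). \qed

\end{document}
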